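# The expected bit complexity of the rejection method for unimodal densities in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random bit model, a trial of von Neumann's rejection method ends when the random point has been confined to a rectangle lying on one side of the graph of the density. We ask how many bits this takes when the density is log-concave or, more generally, has convex level sets. For densities on $[0,1]^d$ with supremum $C\ge2$, the worst-case answer is
$$d\log_2\max\Big\{d^{1/2},\Big(\frac d{\ln C}\Big)^{3/4}\Big\}+O(d\log\log d),$$
uniformly in $C$. For fixed $C$ it is $\frac34d\log_2d+O(d)$, while the quadtree algorithm of Devroye and Gravel can need $d\log_2d-O(d)$ bits. The upper bounds are attained by a modification of their algorithm that makes a bounded expected number of oracle calls per trial. The lower bound holds for every way of choosing the rectangles, even with complete knowledge of the density.

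## 1 Introduction

This paper concerns the cost of one accept/reject decision in von Neumann's method [14] when all randomness comes from fair bits. Let $f$ be a density on $[0,1]^d$ and let $C=\sup f$. The method draws $(X,U)$ uniformly from $[0,1]^{d+1}$ and accepts $X$ if $UC\le f(X)$. Finitely many bits only locate $(X,U)$ in a rectangle. Devroye and Gravel [4] therefore introduced an oracle for the supremum and infimum of $f$ on rectangles, and descended a quadtree until the current rectangle lies on one side of the graph. For sufficiently regular $f$, they obtain a variate of accuracy $\epsilon$ from $d\log_2(1/\epsilon)+O(1)$ bits. The main term agrees with the lower bound in [3], which extends that of Knuth and Yao [7]. The $O(1)$ term pays for the decisions, of which there are $C$ on average, and it depends on $f$ and $d$.

We ask what a decision must cost when $f$ is *unimodal*, meaning that all sets $\{f\ge t\}$ are convex. This class contains the log-concave densities and the uniform densities on convex bodies. The closest earlier bound is due to Li and El Gamal [10]. Their Theorem 1 shows that the dyadic cubes that tile a convex subset of $[0,1]^d$ of constant volume have entropy at most $d\log_2d+O(d)$. For monotone densities, Langevin and Waese-Perlman [8] placed the worst-case cost of a decision between $d+1$ and $O(d^2)$. Rejection from an explicit table of probabilities is a different problem, in which the entropy bound can nearly be met (Draper and Saad [5]).

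We find that the worst-case cost is asymptotic to a multiple of $d\log_2d$. The multiple is $3/4$ for bounded $C$. If $\ln C=d^{\alpha}$, it decreases linearly in $\alpha$ until it reaches $1/2$ at $\alpha=1/3$, and then it stays there.

The number $3/4$ arises as $1/2+1/4$. A cube of side $\delta$ has diameter $\delta d^{1/2}$, and a typical Gaussian point can be at distance of order $d^{-1/4}$ from the boundary of a convex set, but no closer. The second fact expresses Ball's bound $O(d^{1/4})$ on the Gaussian perimeter of convex sets [1], which Nazarov [12] showed to be sharp. For the uniform measure on the cube, the perimeter can be of order $d$ (see [2, 11] for general measures), and this is why the quadtree is wasteful. We remove the effect of the faces of the cube with a Whitney decomposition [15] (section 3). The dependence on $C$ comes from an inequality for neighborhoods of small convex sets (section 4). Our hard instance is a variant of Nazarov's random polytope, and the main task there is to rule out all rectangles, however elongated (section 5).

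## 2 Trials in the random bit model

Throughout, $d\ge3$ and $C\ge2$. The letter $c$ denotes positive absolute constants whose value may change from line to line, $\lambda$ is Lebesgue measure, and $\gamma$ is the standard Gaussian measure. Put $g=f/C$.

Consider a closed axis-parallel rectangle $R=B\times[u^-,u^+]\subseteq[0,1]^{d+1}$ of positive volume. It is *accepting* if $\inf_Bg\ge u^+$, and *rejecting* if $\sup_Bg\le u^-$. One call to the oracle on the box $B$ tests both conditions.

A *trial* is an algorithm that reads fair bits, halts almost surely, and returns an accepting or a rejecting rectangle $R$, in such a way that a point $(X,U)$ drawn uniformly from $R$ is uniform on $[0,1]^{d+1}$. Let $N$ be the number of bits it reads. A trial accepts with probability $1/C$, and given acceptance, $X$ has density $f$.

The quadtree descent is a trial. So is every adaptive way of revealing binary digits of $X_1,\dots,X_d,U$ until the rectangle is decided. In general the rectangles may overlap, need not be dyadic, and may depend on $f$ in any manner. Define
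$$\mathcal B(d,C)=\sup_f\ \inf_{\text{trials}}\mathbf E(N),$$
where $f$ ranges over the unimodal densities on $[0,1]^d$ with supremum $C$. Define also
$$\kappa=\max\Big\{d^{1/2},\Big(\frac d{\ln C}\Big)^{3/4}\Big\},\qquad \bar\kappa=\min\big\{d^{3/4},\ \kappa\ln^2d\big\}.$$

**Theorem 1.** *For all $d\ge3$ and $C\ge2$,*
$$d\log_2\kappa-cd\ \le\ \mathcal B(d,C)\ \le\ d\log_2\bar\kappa+cd.$$
*The same bounds hold if $f$ is restricted to log-concave densities, or to uniform densities on convex polytopes.*

**Remark 1.** For fixed $C$, this gives $\mathcal B(d,C)=\frac34d\log_2d+O(d)$. In all cases the two bounds differ by $O(d\log\log d)$. In particular, if $\ln C=d^{\alpha+o(1)}$ with $\alpha\ge0$, then
$$\frac{\mathcal B(d,C)}{d\log_2d}\longrightarrow\max\Big\{\frac12,\ \frac34(1-\alpha)\Big\}.$$

The upper bound is proved in sections 3 and 4, and the lower bound in section 5.

## 3 A rejection algorithm for unimodal densities

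We treat $X_1,\dots,X_d,U$ as binary expansions whose digits are drawn on demand. The digits read so far determine the current rectangle.

> **Algorithm 1.** Generation of an $\epsilon$-approximation, with starting level $k_0$.
>
> 1. For each $i$, read digits of $X_i$ until both a $0$ and a $1$ have appeared.
> 2. Read $k_0$ further digits of each of $X_1,\dots,X_d,U$.
> 3. Call the oracle on the current box. If the current rectangle is neither accepting nor rejecting, read one more digit of each of $X_1,\dots,X_d,U$ and repeat this step.
> 4. If the rectangle is rejecting, discard all digits and go to step 1.
> 5. Bisect each side of the box until its length is at most $2\epsilon$, and return the center.

Apart from steps 1 and 2, this is the algorithm of [4]. Step 1 places $X_i$ in one of the *Whitney intervals* $[2^{-j},2^{-j+1}]$ or $[1-2^{-j+1},1-2^{-j}]$, $j\ge2$. The length of this interval is at most the distance from $X_i$ to $\{0,1\}$. The step costs $\sum_{j\ge2}j2^{1-j}=3$ bits per coordinate on average.

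Let $R_k$ be the rectangle obtained by reading $k$ digits of every variable after step 1, and let $B_k$ be its box. Let $T$ be the least $k\ge0$ for which $R_k$ is accepting or rejecting. Subrectangles inherit these properties. Hence steps 1 to 3 have
$$\mathbf E(N)=3d+(d+1)\,\mathbf E\max\{T,k_0\},\tag{1}$$
and they make $1+\mathbf E(T-k_0)^+$ oracle calls on average.

**Theorem 2.** *For every bounded unimodal density on $[0,1]^d$ and every $k\ge0$,*
$$\mathbf P\{T>k\}\le c\,d^{3/4}2^{-k}.$$

In particular, steps 1 to 3 form a trial, and the algorithm returns a point within $L_\infty$-distance $\epsilon$ of a random variable with density $f$. For the proof we need a version of Ball's theorem that does not use rotation invariance.

**Lemma 1.** *Let $Y$ have a compactly supported $C^2$ density $\rho$ on $\mathbb R^d$, and put $\Lambda=\int|\Delta\rho|$. Let $K$ be bounded and convex. The probability that $Y$ is within Euclidean distance $r$ of both $K$ and its complement is at most $11r\sqrt\Lambda$.*

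*Proof of Lemma 1.* We may assume that $K$ is nonempty. Let $h_K$ be its support function and put
$$\psi(x)=\max_{|\theta|=1}\big(\langle x,\theta\rangle-h_K(\theta)\big).$$
This function is convex and $1$-Lipschitz. Wherever it is differentiable, its gradient is a maximizing $\theta$, so $|\nabla\psi|=1$ almost everywhere. Since $\psi\le0$ on $K$ and $\psi\ge0$ off $K$, it suffices to bound $\mathbf P\{|\psi(Y)|\le r\}$.

Let $v\ge0$ be a compactly supported $C^1$ function on $\mathbb R$, and put $V(t)=\int_{-\infty}^tv$. A mollification $\tilde\psi$ of $\psi$ is convex, so $\Delta(V\circ\tilde\psi)\ge v'(\tilde\psi)|\nabla\tilde\psi|^2$. Multiply by $\rho$, integrate by parts twice, and remove the mollification by dominated convergence. This gives
$$\mathbf E\,v'(\psi(Y))\le\int V(\psi)\,\Delta\rho\le\Lambda\int v.$$

Take $v'=v_1-v_2$. Here $v_1$ is the trapezoid that equals $1$ on $[-r,r]$ and vanishes outside $[-2r,2r]$, and $v_2$ is a triangle with base $[2r,2r+\Lambda^{-1/2}]$ and height $6r\sqrt\Lambda$. Both have integral $3r$, so $0\le v\le3r$. With $x=r\sqrt\Lambda$,
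$$\mathbf P\{|\psi(Y)|\le r\}\le6x+3r\Lambda\big(4r+\Lambda^{-1/2}\big)=9x+12x^2.$$
Finally, $\min\{1,9x+12x^2\}\le11x$. ∎

*Proof of Theorem 2.* We first write the uniform density as a mixture of smooth bumps. Let $(t_n)_{n\in\mathbb Z}$ be the endpoints of the Whitney intervals, in increasing order. Let $\sigma$ be the distribution function of the beta$(4,4)$ law. Define
$$h_n(x)=\sigma\Big(\frac{x-t_{n-1}}{t_n-t_{n-1}}\Big)\ \text{ on }[t_{n-1},t_n],\qquad h_n(x)=\sigma\Big(\frac{t_{n+1}-x}{t_{n+1}-t_n}\Big)\ \text{ on }[t_n,t_{n+1}],$$
and $h_n=0$ elsewhere. Each $h_n$ is $C^2$. Since $\sigma(t)+\sigma(1-t)=1$, we have $\sum_nh_n=1$ on $(0,1)$.

We may thus generate each $X_i$, independently, by choosing an index $J_i=n$ with probability $\int h_n$ and then sampling from the density proportional to $h_n$. Let $S_n$ be the larger of the lengths of the two Whitney intervals that meet at $t_n$, and put $Y_i=(X_i-t_{J_i})/S_{J_i}$.

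Given $J=(J_1,\dots,J_d)$, the $Y_i$ are independent. Their densities $\rho_i$ belong to a fixed set of three functions, because neighboring Whitney intervals have length ratio $1/2$, $1$ or $2$. The function $(\sigma'')^2/\sigma$ is bounded on $(0,1]$, so $\int(\rho_i'')^2/\rho_i\le c$. The variables $(\rho_i''/\rho_i)(Y_i)$ are conditionally independent and centered. Hence the conditional density $\rho$ of $Y$ satisfies
$$\int|\Delta\rho|=\mathbf E\Big(\Big|\sum_{i=1}^d\frac{\rho_i''}{\rho_i}(Y_i)\Big|\ \Big|\ J\Big)\le c\sqrt d.$$

Given $J$, the map $X\mapsto Y$ is affine and so preserves convexity. It sends $B_k$ to a box that contains $Y$ and has diameter at most $\sqrt d\,2^{-k}$. By Lemma 1, for every convex $K\subseteq[0,1]^d$,
$$\mathbf P\{B_k\text{ meets both }K\text{ and its complement}\}\le c\,d^{3/4}2^{-k}.$$
Take $K=\{g\ge t\}$ and integrate over $t\in(0,1)$ to obtain
$$\mathbf E\Big(\sup_{B_k}g-\inf_{B_k}g\Big)\le c\,d^{3/4}2^{-k}.$$
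If $T>k$, then
$$\inf_{B_k}g-2^{-k}<U<\sup_{B_k}g+2^{-k}.\tag{2}$$
Since $U$ is independent of $B_k$, the theorem follows. ∎

## 4 The case of a large rejection constant

When $C$ is large, most level sets have tiny volume, and one expects most points to be rejected early.

**Theorem 3.** *For every unimodal density on $[0,1]^d$ with supremum $C$,*
$$\mathbf E\big(T-\log_2\bar\kappa\big)^+\le c.$$

**Remark 2.** Take $k_0=\lceil\log_2\bar\kappa\rceil$. Theorem 3 and (1) give the upper bound of Theorem 1, with at most $c$ oracle calls per trial on average.

We need to know that a small convex set cannot be close to a typical point. Write $K^r$ for the closed Euclidean $r$-neighborhood of $K$.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. If $K\subseteq\mathbb R^d$ is closed and convex, $0<r\le p/3$, and $\gamma(K^r)\ge p$, then*
$$\ln\frac1{\gamma(K)}\le\frac{c_0\ln d}p\Big(1+r^{4/3}d^{1/3}\Big).$$

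The idea is to reduce the variance slightly, to a value at which the distance to $K$ has little curvature on average. Projecting toward $K$ then loses little measure.

*Proof of Lemma 2.* **Step 1: normalization.** Let $z$ be the point of $K$ nearest to the origin. On $K^r$ we have $\langle x,z\rangle\ge|z|^2-r|z|$. The Gaussian tail bound then gives $|z|\le r+\sqrt{2\ln(1/p)}$. Also,
$$\gamma(K^r-z)=\int_{K^r}e^{\langle x,z\rangle-|z|^2/2}\,d\gamma\ge e^{-r^2/2}p.$$
By the Cauchy–Schwarz inequality, $\gamma(K)\ge\gamma(K-z)^2e^{-|z|^2}$. It therefore suffices to bound $\gamma(K-z)$ from below.

Intersect $K-z$ with the ball of radius $\sqrt{4d/p}$ about the origin, whose complement has measure at most $p/4$. Projection onto $K-z$ does not increase norms, so the $r$-neighborhood loses no point of that ball. Renaming the intersection $K$, we may assume that
$$0\in K,\qquad |x|^2\le4d/p\ \text{ on }K,\qquad\gamma(K^r)\ge p/2.$$

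If $K$ lies in a slab of width $w$, then $p/2\le(w+2r)/\sqrt{2\pi}$, and so $w\ge r$. By John's theorem [6], $K$ contains an ellipsoid whose dilate by the factor $d$ about its center contains $K$. Hence $K$ contains a ball of radius $r/(2d)$, with center $z_0$, say.

**Step 2: choice of the variance.** Let $\pi$ be the nearest-point projection onto $K$ and put $\phi(x)=|x-\pi(x)|^2/2$. Then $\nabla\phi=x-\pi(x)$ is Lipschitz, $|\nabla\phi|^2=2\phi$, and the Hessian $H$ of $\phi$ satisfies $0\preceq H\preceq I$ almost everywhere. The function $G=1-e^{-\phi/r^2}$ takes values in $[0,1]$ and has a Lipschitz gradient. Almost everywhere,
$$r^2\Delta G=e^{-\phi/r^2}\Big(\operatorname{tr}H-\frac{2\phi}{r^2}\Big)\ge\frac12\mathbf 1_{K^r}\operatorname{tr}H-1.$$

Let $\gamma_t$ be the centered Gaussian measure with covariance $tI$, and put $s=(r^2/d)^{1/3}\le1/2$. By the heat equation,
$$\frac12\int_{1-s}^1\Big(\int\Delta G\,d\gamma_t\Big)dt=\int G\,d\gamma_1-\int G\,d\gamma_{1-s}\le1.$$
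So for some $t\in[1-s,1]$,
$$\int_{K^r}\operatorname{tr}H\,d\gamma_t\le\mu,\qquad\text{where }\mu=2+\frac{4r^2}s.$$
Moreover $\gamma_t(K^r)\ge\gamma(K^r)\ge p/2$, because $K^r$ is convex and contains the origin.

**Step 3: projection.** Put $\eta=d^{-3}$ and $\Phi(x)=\eta x+(1-\eta)\pi(x)$. This map is Lipschitz and injective, sends $K^r$ into $K^{\eta r}$, and satisfies $|\Phi(x)|\le|x|$. Since $1-(1-\eta)a\ge\eta^a$ for $0\le a\le1$, its Jacobian is
$$\det\big(I-(1-\eta)H\big)\ge\eta^{\operatorname{tr}H}.$$
A change of variables and Jensen's inequality give
$$\gamma_t(K^{\eta r})\ge\int_{K^r}\eta^{\operatorname{tr}H}d\gamma_t\ge\frac p2\,\eta^{2\mu/p}.$$
We have $\int(d\gamma_t/d\gamma)^2d\gamma=(1-(1-t)^2)^{-d/2}\le e^{s^2d}$. By the Cauchy–Schwarz inequality,
$$\gamma(K^{\eta r})\ge e^{-s^2d}\,\gamma_t(K^{\eta r})^2.$$

**Step 4: shrinking.** Put $\delta=2/d^2$. The set $\delta(K-z_0)$ contains the ball of radius $\eta r$ about the origin. Hence $x\mapsto(x+\delta z_0)/(1+\delta)$ sends $K^{\eta r}$ into $K$. This map has Jacobian at least $1/e$, and it increases $|x|^2$ by at most $\delta|z_0|^2\le4/p$. Thus $\gamma(K)\ge e^{-1-2/p}\gamma(K^{\eta r})$.

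Combining these bounds and using $s^2d=r^2/s=r^{4/3}d^{1/3}$ completes the proof. ∎

The next lemma carries this over to the cube. Let $F:\mathbb R\to[0,1]$ be the distance to the nearest even integer.

**Lemma 3.** *For every $A\ge1$, there are random variables $M\in(0,1)$ and $S>0$, and a standard normal $Z$ independent of $(M,S)$, such that $\min\{M,1-M\}=AS$ and $F(M+SZ)$ is uniform on $[0,1]$.*

*Proof of Lemma 3.* Let $\beta$ be a Brownian motion started from a uniform point of $[0,1]$. Then $F(\beta_1)$ is uniform. Indeed, by symmetry its law is the same as for a uniform start on $[-1,1]$, and that law is invariant modulo $2$.

Let $\zeta$ be the first time $t$ at which $\operatorname{dist}(\beta_t,\mathbb Z)=A\sqrt{1-t}$. By continuity, $\zeta<1$ almost surely. Put $M=F(\beta_\zeta)$ and $S=\sqrt{1-\zeta}$, and write $\beta_\zeta=2n+\varsigma M$ with $n\in\mathbb Z$ and $\varsigma=\pm1$. By the strong Markov property, $Z=\varsigma(\beta_1-\beta_\zeta)/S$ is standard normal and independent of $(M,S)$. Finally, $F(\beta_1)=F(M+SZ)$. ∎

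*Proof of Theorem 3.* Theorem 2 gives $\mathbf E(T-\frac34\log_2d)^+\le c$. It remains to prove the same bound with $\log_2(\kappa\ln^2d)$ in place of $\frac34\log_2d$. Fix a large absolute constant $c_1$. If $\ln C<c_1\ln^2d$, then $d^{3/4}\le c\kappa\ln^2d$ and we are done. Assume that $\ln C\ge c_1\ln^2d$, and put
$$p=\frac1{\ln d},\qquad r=\frac{c_2\sqrt d}{\kappa\ln^{3/2}d},$$
where $c_2\le1/3$ is a small absolute constant. Then $r\le p/3$ and $r^{4/3}d^{1/3}\le c_2^{4/3}\ln C/\ln^2d$. Choose $c_1$ and $c_2$ so that $c_0/c_1+c_0c_2^{4/3}<1/4$. By Lemma 2, every closed convex set with $\gamma(K)\le C^{-1/4}$ has $\gamma(K^r)<p$.

Generate the coordinates $X_i=F(M_i+S_iZ_i)$ independently by Lemma 3, with $A=\sqrt{6\ln d}$. Except on an event of probability at most $2/d^2$, all $|Z_i|\le A$. Then $X_i=M_i+S_iZ_i$, and the Whitney interval of $X_i$ has length at most $2AS_i$. In the $Z$-coordinates, $B_k$ then has diameter at most $2^{1-k}A\sqrt d$. Let $k_1$ be the least integer for which this is at most $r$. We have
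$$\sqrt d\le2^{k_1}\le c\kappa\ln^2d.$$

Let $K=\{g\ge t\}$ with $t\ge C^{-1/2}$. Since $\int g=1/C$, we have $\lambda(K)\le C^{-1/2}$. Let $K_*$ be the closure of the random convex set $\{z:(M_i+S_iz_i)_i\in K\}$. As $F$ is the identity on $[0,1]$,
$$\mathbf E\,\gamma(K_*)\le\mathbf P\{X\in K\}\le C^{-1/2}.$$
So $\gamma(K_*)\le C^{-1/4}$ except with probability $C^{-1/4}$, and consequently
$$\mathbf P\{B_{k_1}\text{ meets }K\}\le p+C^{-1/4}+\frac2{d^2}\le\frac c{\ln d}.$$
Integration over $t$ gives $\mathbf E\sup_{B_{k_1}}g\le C^{-1/2}+c/\ln d$. By (2), $\mathbf P\{T>k_1\}\le c/\ln d$. Using Theorem 2 for the levels beyond $\log_2d$, we conclude that
$$\mathbf E(T-k_1)^+=\sum_{k\ge k_1}\mathbf P\{T>k\}\le\frac c{\ln d}\log_2d+\sum_{k>\log_2d}c\,d^{3/4}2^{-k}\le c.\qquad∎$$

## 5 A lower bound for all trials

**Theorem 4.** *There is a convex polytope $K\subseteq[0,1]^d$ of volume $1/C$ such that every trial for $f=C\mathbf 1_K$ satisfies*
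$$\mathbf E(N\mathbf 1_E)\ge\mathbf P(E)\,d\log_2\kappa-cd,$$
*both when $E$ is the event of acceptance and when $E$ is the event of rejection.*

**Remark 3.** Adding the two inequalities gives the lower bound of Theorem 1.

*Proof of Theorem 4.* We may assume that $d$ is large, since otherwise the bound is trivial for large $c$. Translate the cube to $[-\frac12,\frac12]^d$.

**Step 1: from bits to distances.** The trial returns a given rectangle $R$ with probability at most $\lambda(R)$, because $(X,U)$ is uniform. A string of $n$ bits on which it halts with output $R$ thus has $2^{-n}\le\lambda(R)$. If $\ell_1,\dots,\ell_d$ are the side lengths of the returned box $B$, it follows that $N\ge\sum_i\log_2(1/\ell_i)$.

Let $D_i$ be the distance from $X_i$ to the nearer endpoint of the $i$-th side of $B$. Given the bits read, $D_i/\ell_i$ is uniform on $[0,\frac12]$, so $\ln(\ell_i/D_i)$ has conditional mean $1+\ln2$. It therefore suffices to find a random variable $W\ge0$ with $\mathbf EW\le c$ and
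$$\frac1d\sum_{i=1}^d\ln\frac1{D_i}\ge\ln\kappa-W.\tag{3}$$
All we shall use is that the box $B'=X+\prod_i[-D_i,D_i]$ is contained in $K$ upon acceptance and is disjoint from $K$ upon rejection.

**Step 2: the case $\ln C\ge d^{1/3}$.** Here $\kappa=\sqrt d$. Put $\Sigma(x)=\sum_ix_i$, and let $K$ be the part of the cube where $|\Sigma|\le s$, with $s$ chosen so that $\lambda(K)=1/C$. Since $C\ge2$, Markov's inequality gives $s\le2\mathbf E|\Sigma(X)|\le2\sqrt{d/12}$. Upon acceptance $\sum_iD_i\le s$, and upon rejection $\sum_iD_i\le|\Sigma(X)|$. By the inequality of arithmetic and geometric means, (3) holds with
$$W=\ln\Big(1+\frac{s+|\Sigma(X)|}{\sqrt d}\Big).$$

**Step 3: a random polytope.** From now on $\ln C<d^{1/3}$. Let $\varphi$ be the standard normal density, and put
$$L=\ln(8C),\qquad b=\Big(\frac d{18L}\Big)^{1/4},\qquad m=\Big\lceil\frac{e^3Lb}{\varphi(b)}\Big\rceil,\qquad s=b\sqrt{\frac d{12}},\qquad\tau=\frac s{b^2}.$$
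For large $d$ we have $2\le b\le d^{1/4}$, $\tau\ge1$ and $\ln(2m)\le c\sqrt d$. Let $\theta_1,\dots,\theta_m$ be independent standard normal vectors in $\mathbb R^d$. Define
$$\psi(x)=\max_j\langle\theta_j,x\rangle,\qquad y_j(x)=\frac{\langle\theta_j,x\rangle-s}\tau,\qquad V(x)^2=\sum_j\big((y_j(x)+1)^+\big)^2.$$
Define also
$$\chi(t)=\min\{\ln d,|t|^{-1/2}\},\qquad\mathcal S=\{u\in\mathbb R^m:\|u\|_2=1,\ \|u\|_1\le d^{1/5}\},\qquad w(u)=\sum_ju_j\theta_j.$$
We claim that the $\theta_j$ can be fixed so that, for $X$ uniform on the cube:

- (a) $\mathbf P\{\psi(X)\le s\}\le1/C$;
- (b) $\mathbf EV(X)^2\le cL$;
- (c) $\mathbf E(s-\psi(X))^+\le c\tau$;
- (d) $\frac1d\sum_i\chi(w_i(u))\le c$ for all $u\in\mathcal S$.

We bound the averages of these quantities over the $\theta_j$. Put $\xi=|X|/\sqrt{d/12}\le\sqrt3$. Then $\xi^2$ is the average of $d$ independent variables with values in $[0,3]$ and mean $1$. We can write $y_j(X)=b\xi Z_j-b^2$, where the $Z_j$ are independent standard normals that are independent of $X$.

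For (a), suppose that $\xi\ge b^2/(b^2+1)$. Then each $y_j$ is positive with conditional probability at least
$$\mathbf P\{Z_1>b+1/b\}\ge\varphi(b+2/b)/b\ge e^{-3}\varphi(b)/b.$$
So $\psi(X)\le s$ has conditional probability at most $e^{-L}$. Otherwise $\xi^2<1-1/(2b^2)$, which by Hoeffding's inequality has probability at most $e^{-d/(18b^4)}=e^{-L}$. The average of the left side of (a) is thus at most $1/(4C)$.

For (b), put $b'=(b^2-1)/(b\xi)\ge b/3$, so that $y_j+1=b\xi(Z_j-b')$. Since $\int_0^\infty t^2\varphi(b'+t)\,dt\le2\varphi(b')/b'^3$,
$$\mathbf E(V^2\mid X)\le\frac{2mb^2\xi^2\varphi(b')}{b'^3}\le cL\,e^{(b^2-b'^2)/2}.$$
From $\xi^{-2}\ge2-\xi^2$ we get $b^2-b'^2\le2+(b^2-2)(\xi^2-1)$. Hoeffding's lemma gives $\mathbf Ee^{t(\xi^2-1)}\le e^{9t^2/(8d)}$, and $b^4\le d$. The average in (b) is thus at most $cL$.

For (c), let $Z^*=\max_jZ_j$. For $0\le t\le2b$,
$$\mathbf P\{Z^*\le b-t\}\le(1-t\varphi(b))^m\le e^{-bt}.$$
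The range $t>2b$ contributes at most $\int_b^\infty\mathbf P\{Z_1\le-u\}\,du\le1/b$ to $\mathbf E(b-Z^*)^+$. So $\mathbf E(b-Z^*)^+\le2/b$. Also $\mathbf E|1-\xi|\le\mathbf E|1-\xi^2|\le d^{-1/2}$. Therefore
$$\frac{\mathbf E(s-\psi(X))^+}\tau\le b^2\,\mathbf E|1-\xi|+\sqrt3\,b\,\mathbf E(b-Z^*)^+\le c.$$

For (d), write $w_i(u)=\langle u,G_i\rangle$, where $G_1,\dots,G_d$ are independent standard normal vectors in $\mathbb R^m$. Symmetrization and the contraction principle (Ledoux and Talagrand [9, Lemma 6.3 and Theorem 4.12]) state that, for a function $\chi$ with Lipschitz constant $\Gamma$ and independent random signs $\varepsilon_i$,
$$\mathbf E\sup_{u\in\mathcal S}\Big|\sum_i\big(\chi(w_i(u))-\mathbf E\chi(w_i(u))\big)\Big|\le4\Gamma\,\mathbf E\sup_{u\in\mathcal S}\Big|\sum_i\varepsilon_iw_i(u)\Big|.$$
Here $\Gamma=\frac12\ln^3d$. The expectation on the right is at most
$$d^{1/5}\,\mathbf E\Big\|\sum_i\varepsilon_iG_i\Big\|_\infty\le d^{1/5}\sqrt{2d\ln(2m)}\le c\,d^{19/20}.$$
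Each $w_i(u)$ is standard normal, so $\mathbf E\chi(w_i(u))\le\mathbf E|Z_1|^{-1/2}<2$. The supremum over $u$ in (d) thus has mean at most $c$.

By Markov's inequality, (a) fails with probability at most $1/4$. With large enough constants, each of (b), (c), (d) fails with probability at most $1/5$. This proves the claim.

Fix such vectors $\theta_j$, all nonzero. Then $\psi(X)$ has no atoms. By (a), there is $s^*\ge s$ for which the polytope
$$K=\{x\in[-\tfrac12,\tfrac12]^d:\psi(x)\le s^*\}$$
has volume exactly $1/C$. We have $\mathbf P\{\psi(X)\ge s^*\}\ge1/2$ and $(\psi-s)^+\le\tau V$, so $s^*-s\le2\tau\,\mathbf EV(X)$. By (b) and (c), the variable
$$Q=\sqrt L+V(X)+\frac{(s^*-\psi(X))^+}\tau$$
satisfies $\mathbf EQ\le c\sqrt L$.

**Step 4: every decision gives a linear constraint on the $D_i$.** We show that whenever $V(X)\le d^{1/5}$, there is $u\in\mathcal S$ with
$$\sum_iD_i|w_i(u)|\le\tau Q.\tag{4}$$

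Upon acceptance, choose $j$ with $\langle\theta_j,X\rangle=\psi(X)$. Since $B'\subseteq K$, we have $\psi(X)+\sum_iD_i|\theta_{ji}|\le s^*$. So (4) holds with $u$ the $j$-th unit vector.

Upon rejection, $\psi\ge s$ on $B'$. By the minimax theorem, there is a probability vector $q\in\mathbb R^m$ such that $\langle w(q),x\rangle\ge s$ for all $x\in B'$. Minimizing over $x\in B'$ and applying the Cauchy–Schwarz inequality, we obtain
$$1+\frac1\tau\sum_iD_i|w_i(q)|\le\sum_jq_j\big(y_j(X)+1\big)\le\|q\|_2\,V(X).$$
Put $u=q/\|q\|_2$. This inequality shows both that $\|u\|_1=1/\|q\|_2\le V(X)$, so that $u\in\mathcal S$, and that (4) holds.

**Step 5: conclusion.** For $0<D\le1$, $0<a\le d$ and real $t$,
$$\ln\frac1D\ge\ln a-\chi(t)-aD|t|.$$
Indeed, if $\chi(t)=\ln d$, the right side is not positive. Otherwise the inequality follows from $\ln(aD|t|)\le aD|t|$ and $\ln(1/|t|)\le|t|^{-1/2}$.

Apply it with $D=D_i$, $t=w_i(u)$ and $a=d/(\tau Q)$, and average over $i$. By (d) and (4), whenever $V(X)\le d^{1/5}$,
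$$\frac1d\sum_i\ln\frac1{D_i}\ge\ln\frac d{\tau Q}-c\ge\ln\kappa-\ln\frac Q{\sqrt L}-c.$$
The last step uses $d/(\tau\sqrt L)=\sqrt{12}\,18^{-1/4}(d/L)^{3/4}$ and $L\le4\ln C$. Since $\kappa\le d$ and the left side is always nonnegative, (3) holds with
$$W=c+\ln\frac Q{\sqrt L}+\mathbf 1_{\{V(X)>d^{1/5}\}}\ln d.$$
By (b), $\mathbf P\{V(X)>d^{1/5}\}\le cLd^{-2/5}\le cd^{-1/15}$. Jensen's inequality now gives $\mathbf EW\le c$. ∎

## 6 The total number of bits

By a *rejection algorithm* we mean one that repeats a trial with fresh bits until it accepts, and then uses further bits to output an $\epsilon$-approximation of a uniform point $X$ of the accepted box. This means that the output can be coupled with $X$ to within $L_\infty$-distance $\epsilon$.

**Theorem 5.** *Let $k_0=\lceil\log_2\bar\kappa\rceil$. For every unimodal density on $[0,1]^d$ with supremum $C$, Algorithm 1 makes at most $cC$ oracle calls on average, and its expected number of bits is at most*
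$$Cd\log_2\bar\kappa+d\log_2^+\frac1{\epsilon\bar\kappa}+cCd.$$
*For the density of Theorem 4, the expected number of bits of every rejection algorithm is at least*
$$Cd\log_2\kappa+d\log_2^+\frac1{\epsilon\kappa}-cCd.$$

*Proof of Theorem 5.* The expected number of trials is $C$, and the accepted box has sides at most $1/\bar\kappa$. The upper bounds follow from Remark 2 and Wald's identity.

For the lower bound, Theorem 4 shows that the rejected trials use at least $(C-1)d\log_2\kappa-cCd$ bits on average, and the accepted trial at least $d\log_2\kappa-cCd$. Now suppose that a string of $n$ bits makes the first trial accept and the algorithm output $y$. The point $X$ of that trial is uniform on the cube, so
$$2^{-n}\le\mathbf P\{\|X-y\|_\infty\le\epsilon\}\le(2\epsilon)^d.$$
The accepted trial and the final phase therefore always use at least $d\log_2(1/(2\epsilon))$ bits together. Add the larger of these last two bounds to the cost of the rejected trials. ∎

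## 7 Conclusion and outlook

Theorem 1 determines the leading term of the worst-case cost of a decision for every rejection constant $C\ge2$. When $C$ grows with $d$, a gap of order $d\log\log d$ remains. It comes from the logarithmic losses in section 4, and we do not know whether the lower bound is always sharp to within $O(d)$.

Our lower bounds concern algorithms that certify each decision by a rectangle and use fresh bits in each trial. They do not apply to a generator that tabulates $f$ with many oracle calls and then follows a Knuth–Yao tree. It would be interesting to know what can be gained by certifying decisions with boxes in other coordinate systems, or with general convex cells.

## Appendix A. The plain quadtree is not optimal

Let $f$ be uniform on $K=[a,1]^d$, where $a=1-C^{-1/d}\le(\ln C)/d$. Let $T'$ be the depth at which the descent of [4] through the ordinary quadtree (see [13]) stops.

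If $2^k<d/\ln C$, then every dyadic cube of side $2^{-k}$ meets $K$, so no rectangle at depth $k$ is rejecting. An accepting rectangle requires $X_i\ge2^{-k}$ for all $i$. Hence $\mathbf P\{T'\le k\}\le e^{-d2^{-k}}$. Summing over these $k$ gives
$$\mathbf E(T')\ge\log_2\frac d{\ln C}-\sum_{j\ge0}2^{-2^j}\ge\log_2\frac d{\ln C}-1.$$
Each level costs $d+1$ bits. For fixed $C$, a trial therefore uses at least $d\log_2d-O(d)$ bits on average, compared with at most $\frac34d\log_2d+O(d)$ for Algorithm 1.

This density is also monotone in every coordinate. Consequently, the bound of $4$ on the expected depth, stated for monotone densities in the arXiv version of [4], cannot hold in large dimension. We have not used that bound.
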